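# How Far Do False Positives Spread? A Critical Differencing Order for the Generalized Dantzig Selector

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized Dantzig selector of Liao, Sun, Hao and Zhang penalizes a coefficient function together with its $d$th differences, so that the estimate should be smooth and should vanish where there is no signal. We ask how far from the true support the estimate can remain nonzero. Let $\ell$ be the length, in pixels, at which the two penalties balance. On a line with orthogonal design, the worst-case distance is of order $\ell$ for $d\le2$. It equals $24^{1/3}\ell(\log_3\log\ell+O(1))$ for $d=3$ and is unbounded for $d\ge4$. In the last case, with high probability, a single jump leaves almost no exact zeros in the null interval that runs from it to the boundary. For images the distance is unbounded already at $d=3$. The planar case $d=2$ is settled only in part.

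# 1 INTRODUCTION

A fitted coefficient surface is often read as a map, on which the regions where it vanishes are declared irrelevant to the response. In the scalar-on-image model

$$y_i=\alpha+\iint_\Omega x_i(t,s)\beta(t,s)\,dt\,ds+\epsilon_i,$$

Liao et al. (2025) produce such maps with the generalized Dantzig selector (GDS). It minimizes a weighted sum of the absolute values of $\beta$ and of its $d$th differences, under the constraint of Candes and Tao (2007). Its univariate predecessor is FLiRTI (James et al., 2009). Both papers treat $d$ as a tuning parameter. James et al. try $d=1,\dots,4$, and Liao et al. use $d=3$ with the pixel basis.

The two penalties conflict at the edge of the support, where smoothing carries some signal into the null region. In the hurricane application of Liao et al., a thin fringe around an influential patch of ocean would do no harm. A fringe covering the whole basin would defeat the purpose of the map. We call this fringe the *halo* and ask how wide it can be.

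Existing theory does not answer this question. The error bounds of James et al. (2009), Liu et al. (2013) and Liao et al. (2025) do not locate zeros. Vaiter et al. (2013) give a criterion for recovering the entire sparsity pattern, which concerns the case of no halo. For $d=1$, the sparse fused lasso with orthogonal design is a soft-thresholded fused lasso (Friedman et al., 2007), which explains its zeros. At higher orders, sparse trend filtering (Tibshirani, 2014) was proposed in order to produce zero regions, but we know of no theorem saying that it does.

For orthogonal designs and a large balancing length $\ell$, we obtain the following worst-case widths, uniformly in the size of the grid.

| Order | Line | Square |
|---|---|---|
| $d=1$ | $\Theta(\ell)$ | $O(\ell\log\ell)$ |
| $d=2$ | $\Theta(\ell)$ | partial result |
| $d=3$ | $24^{1/3}\ell\,(\log_3\log\ell+O(1))$ | $\infty$ |
| $d\ge4$ | $\infty$ | $\infty$ |

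On the line, the failure for $d\ge4$ occurs for ordinary step signals, with noise, and for all sufficiently incoherent designs. It yields a zero–one law for the zero-region recovery rate used by Liao et al.

The closest earlier work is in approximation theory. The dual variable of the GDS is a bounded sequence with bounded $d$th differences, as in Landau's problem on intermediate derivatives. There the extremal functions are Euler splines. Orders two and three admit finite differentiation formulas, while higher orders lead to infinite ones (Schoenberg and Cavaretta, 1970; Schoenberg, 1973; see also Pinkus, 1978). That distinction suggested our dividing line, and our use of a sign count that is forced to be tight follows de Boor and Schoenberg (1976). A different fourth-order transition occurs in time-optimal control (Wang et al., 2024). The analogy with Landau's problem would predict a halo of order $\ell$ at $d=3$. This prediction is wrong on the line and fails completely in the plane.

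Section 2 fixes the setting, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supplementary Material.

# 2 METHODOLOGY

## 2.1 Notations

For a sequence $x$, let $(Dx)_i=x_i-x_{i+1}$ and $(\nabla x)_i=x_i-x_{i-1}$. The *stencil* of $(D^dx)_i$ is $\{i,\dots,i+d\}$. On a finite grid, $D^d$ uses only the stencils contained in the grid. Its transpose is $\nabla^d$, applied after extension by zeros. On a square, $D_t$ and $D_s$ act on the first and second index, and distances are taken in the maximum norm. The constants $c,C>0$ and those in $O(\cdot)$ depend only on $d$.

## 2.2 The Selector in Pixel Units

We use the piecewise constant basis, with $p$ pixels of side $\delta$ and one grid point per pixel. The model is $y=X\beta^*+\epsilon$, and we assume that $G=X^\top X/n$ has unit diagonal. Put $\xi=X^\top\epsilon/n$ and $S=\operatorname{supp}\beta^*$. Pixels outside $S$ are called *null*.

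Let $w$ be the sparsity weight of Liao et al., and define

$$\omega=w\delta^d,\qquad \ell=\omega^{-1/d}.$$

After its objective is multiplied by $\delta^d$, the GDS reads

$$\min_\beta J(\beta)\quad\text{subject to}\quad\|G(\beta-\beta^*)-\xi\|_\infty\le\lambda. \tag{1}$$

On the line,

$$J(\beta)=\omega\|\beta\|_1+\|D^d\beta\|_1.$$

On the square, the operator (8) of Liao et al. with $d_1=d_2=d$ gives

$$J(\beta)=\omega\|\beta\|_1+\|D_t^d\beta\|_1+\|D_s^d\beta\|_1.$$

Liao et al. suggest $w=\sqrt L$, where $L$ is the number of penalized terms. On the line this gives $\ell\asymp p^{1-1/(2d)}$, so fine grids correspond to large $\ell$.

# 3 THEORETICAL ANALYSIS

## 3.1 Preliminaries

We use the following assumptions.

**(A1)** $\|\xi\|_\infty\le\lambda/2$.

**(A2)** $G=I$.

**(A3)** $|S|\max_{j\ne k}|G_{jk}|\le c_d\,\omega^2$, for a sufficiently small constant $c_d>0$.

**(A4)** The line ends with $M\ge d$ null pixels, labelled $1,\dots,M$. The $d$ numbers $(D^d\beta^*)_i$, $1-d\le i\le0$, alternate in sign and exceed $2^{d+1}\lambda$ in absolute value.

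For independent $\mathcal N(0,\sigma^2)$ errors and $\lambda=2C_0\sigma\sqrt{\log p/n}$, a union bound gives (A1) with probability at least $1-p^{1-C_0^2/2}$. Assumption (A3) weakens (A2) and allows $p\gg n$ for fixed $\omega$ and $|S|$.

Assumption (A4) describes a jump. If $\beta^*=a$ on the last $d$ pixels before the null interval, then $(D^d\beta^*)_{-r}=a(-1)^r\binom{d-1}{r}$, so $|a|>2^{d+1}\lambda$ suffices.

**Definition 1** (Halo)**.** Let $H_d(\ell)$ be the supremum of $\operatorname{dist}(j,S)$ over all pixels $j$ with $\hat\beta_j\ne0$. The supremum runs over all lines, all $\beta^*\neq0$, all $\lambda>0$ and $\xi$ satisfying (A1), and all solutions $\hat\beta$ of (1) under (A2). Define $H_d^\square(\ell)$ in the same way for square grids.

## 3.2 The Halo on a Line

**Theorem 1.** *For all sufficiently large $\ell$,*

$$c\ell\le H_d(\ell)\le C\ell\quad(d=1,2),\qquad \big|H_3(\ell)-24^{1/3}\,\ell\log_3\log\ell\big|\le C\ell .$$

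*Remark* (On the iterated logarithm). If the estimate terminates after a jump, its dual variable is forced onto the cubic Euler spline, which has half-period $24^{1/3}\ell$. In continuous time this orbit cannot be left. The pixel grid provides slack of relative size $1/\ell$, and each half-period turns slack $\varepsilon$ into slack of order $\varepsilon^{1/3}$. Thus discretization is the only reason that $H_3(\ell)$ is finite.

**Theorem 2.** *Let $d\ge4$, let $\ell$ be sufficiently large, and assume (A1), (A3) and (A4). Then every solution of (1) has the following properties.*

1. *It does not vanish on any $d$ consecutive pixels among $1,\dots,M$.*
2. *It vanishes on at most a fraction $C(\ell^{-1}+M^{-1/(d+2)})$ of these pixels.*

*In particular, $H_d(\ell)=\infty$.*

Liao et al. measure interpretability by $R_1(\hat\beta)$, the fraction of null pixels estimated as zero. Applying the two theorems on each side of an interval gives the following.

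**Corollary 1.** *On the line, let $\beta^*$ equal $a$ on a fixed interval $[t_1,t_2]\subset(0,1)$ with $t_1<t_2$, and zero elsewhere. Assume (A2) and Gaussian errors. Take $w=\sqrt L$ and $\lambda=2C_0\sigma\sqrt{\log p/n}$ with $C_0>\sqrt2$, and suppose $|a|>2^{d+1}\lambda$. Then, in probability as $p\to\infty$,*

$$R_1(\hat\beta)\to1\quad(d=1,2,3),\qquad R_1(\hat\beta)\to0\quad(d\ge4).$$

*Remark* (On sparse trend filtering). Part 1 of Theorem 2 also holds for the minimizer of $\frac12\|\beta^*+\xi-\beta\|_2^2+\lambda J(\beta)$. Here we require $\|\xi\|_\infty\le c\,\omega\lambda$ and raise the threshold in (A4) to $2^d(2^d+2)\lambda$. So sparse cubic trend filtering has no zero interval between a final jump and the boundary.

## 3.3 The Halo in the Plane

**Theorem 3.** *Consider square grids under (A1) and (A2). In parts 1, 2 and 4, let $\ell$ be sufficiently large.*

1. *$H_1^\square(\ell)\le C\ell\log\ell$.*
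2. *Let $d=2$. If $\hat\beta_j\neq0$ and $j$ is farther than $C\ell\log\ell$ from $S$ and from the border, then $\hat\beta$ takes both signs within that distance of $j$.*
3. *Let $d=3$ and $\ell\ge1$. On every $m\times m$ grid with $m\geq7$, there is a signal supported on the three outermost layers of pixels such that, for $\xi=0$, every solution is nonzero at every other pixel. Hence $H_3^\square(\ell)=\infty$.*
4. *$H_d^\square(\ell)=\infty$ for $d\ge4$.*

# 4 DISCUSSION

The differencing order determines whether the zero set of the GDS can be trusted, and the third-order guarantee for curves does not extend to images. The spurious coefficients are small: on the line they decay exponentially on the scale $\ell$ (Lemma 2). A numerical tolerance will therefore still report zero regions. In the setting of Theorem 2, however, those regions come from the tolerance and not from the penalty.

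Several questions remain. We have not determined whether $H_2^\square(\ell)$ is finite. The signal in part 3 of Theorem 3 is specially constructed, so that statement is a worst-case one, unlike Theorem 2. We have not estimated how large $\ell$ must be. Strongly correlated designs and spline bases are also outside our analysis.

# SUPPLEMENTARY MATERIAL

# S1 PROOFS

Throughout, $\omega\le1$. We write $\beta$ for a solution of (1), $e=\beta-\beta^*$ and $\gamma=D^d\beta$. Lemmas 1–4 lead to Theorem 1, and Lemma 5 is added for Theorem 2.

The linear program dual to (1) maximizes $-\langle\mu,G\beta^*+\xi\rangle-\lambda\|\mu\|_1$ subject to

$$\nabla^du+\omega\zeta+G\mu=0,\qquad\|u\|_\infty\le1,\quad\|\zeta\|_\infty\le1. \tag{S1}$$

A feasible $\beta$ and a triple satisfying (S1) are both optimal exactly when the following hold:

- $u_i=\operatorname{sign}\gamma_i$ wherever $\gamma_i\ne0$;
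- $\zeta_j=\operatorname{sign}\beta_j$ wherever $\beta_j\ne0$;
- $(Ge-\xi)_j=\lambda\operatorname{sign}\mu_j$ wherever $\mu_j\ne0$.

Fix an optimal triple and put $f=-\nabla^du$. For every vector $\varphi$,

$$\langle u,D^d\varphi\rangle+\langle f,\varphi\rangle=0. \tag{S2}$$

On the square, $\nabla^du$ is replaced by $\nabla_t^du+\nabla_s^dv$.

## S1.1 Lemma 1

**Lemma 1.** *Given $\theta\in(0,1/2]$, assume (A1), and (A3) with $c_d$ small enough. Then $\|e\|_\infty\le2\lambda$, and at every null pixel*

$$f_j\operatorname{sign}\beta_j\ge(1-\theta)\omega\ \text{ if }\beta_j\ne0,\qquad \mu_j=0\text{ and }|f_j|\le(1+\theta)\omega\ \text{ if }|\beta_j|<\lambda/4. \tag{S3}$$

*Under (A1) and (A2) this holds with $\theta=0$, also on the square.*

*Proof.* The case $G=I$ is immediate from the optimality conditions. In general, let $\rho=\max_{j\neq k}|G_{jk}|$ and let $S'$ be the set of pixels within distance $d$ of $S$. From $J(\beta)\le J(\beta^*)$ we get $\omega\|e\|_1\le(2\omega+2^d)\|e_{S'}\|_1$. Hence $\|e\|_1\le B\|e\|_\infty$ with $B=C|S|/\omega$, and $\rho B\le Cc_d\omega$.

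Since $\|Ge\|_\infty\le3\lambda/2$, a small $c_d$ gives $\|e\|_\infty\le2\lambda$ and $\|(G-I)e\|_\infty\le\lambda/4$. Thus $\mu_j\ne0$ implies $e_j\operatorname{sign}\mu_j\ge\lambda/4$, so $\mu$ has at most $8B$ nonzero entries.

By (S1), $\|\mu\|_\infty\le2^d+1+8\rho B\|\mu\|_\infty$. It follows that $\|\mu\|_\infty\le C$ and $\|(G-I)\mu\|_\infty\le C\rho B\le\theta\omega$. Now use $f=\omega\zeta+\mu+(G-I)\mu$. □

## S1.2 Lemma 2

**Lemma 2.** *On the line, assume (A1) and (A2). If $r_j$ is the distance from $j$ to the union of $S$ and the two ends, then a null pixel $j$ satisfies $|\beta_j|\le C\lambda \exp(-cr_j/\ell)$.*

*Proof.* On an integer interval $I$ with $|I|>d$, for $0<t\le|I|$ and $0\le k\le d$,

$$t^k\|D^kx\|_1\le C(\|x\|_1+t^d\|D^dx\|_1). \tag{S4}$$

This is the classical $L_1$ interpolation inequality for derivatives (Adams and Fournier, 2003, Chapter 5), applied to the spline of degree $d$ with B-spline coefficients $x$.

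Let $E_j(r)=\sum_{|i-j|\le r}(|\gamma_i|+\omega|\beta_i|)$. Take an integer $R\ge\max(\ell,d)$, suppose $r_j>4R$, and put $B_j=\sum_{|i-j|\le3R}|\beta_i|$. We claim that, for $R\le r<r'\le2R$,

$$E_j(r)\le\tfrac12E_j(r')+C(r'-r)^{-d}B_j. \tag{S5}$$

This is trivial if $r'-r\le4d$. Otherwise choose a cutoff $0\le\chi\le1$ that equals one within distance $r$ of $j$, vanishes beyond distance $r'-d$, and has $|D^k\chi|\le C(r'-r)^{-k}$. Taking $\varphi=\chi\beta$ in (S2) and using (S3) and Leibniz's rule,

$$E_j(r)\le C\sum_{k=1}^d(r'-r)^{-k}\|D^{d-k}\beta\|_1,$$

with the norms taken on $\{|i-j|\le r'\}$. Applying (S4) with $t$ a small multiple of $r'-r$ proves (S5).

Following Giaquinta and Giusti (1982), iterate (S5) along the radii $2R-R(3/4)^{i/d}$, $i\ge0$. This gives $E_j(R)\le CR^{-d}B_j$. In particular $E_j(R)\le C\lambda R^{1-d}$, and also

$$E_j(R)\le C(\ell/R)^d\max\{E_{j-2R}(R),E_j(R),E_{j+2R}(R)\}.$$

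Choose $R\asymp\ell$ so that the factor is at most $1/2$. Iteration yields $E_j(R)\le C\lambda\ell^{1-d}\exp(-cr_j/\ell)$. Finally, $|\beta_j|$ is at most the local mean of $|\beta|$ plus its local variation, so (S4) gives $|\beta_j|\le C\ell^{d-1}E_j(R)$. For $r_j\le4R$, use $|\beta_j|\le2\lambda$. □

## S1.3 Lemma 3

Put $k_*=3^{1/3}$ and $\tau=2k_*=24^{1/3}$.

**Lemma 3.** *Let $d\le3$ and let $\ell$ be large. Suppose $|u_j|\le1$ and $|\nabla^du_j|\le\omega$ for $|j|\le10\ell$. Then $(u_j)_{j\le1}$ has a continuation that satisfies both bounds for all $j\ge2$ and vanishes for $j\ge N_d$. Here $N_1,N_2\le C\ell$ and $N_3\le\tau\ell\log_3\log\ell+C\ell$.*

*Proof.* A sequence that has become constant can be brought to zero by a smooth cutoff of length $C\ell$. This settles $d=1$.

For $d=2$, assume by symmetry that $\nabla u_1\ge0$, and continue with increments $(\nabla u_1-(j-1)\omega)_+$. While these are positive, the new sequence increases and stays below $u$. It therefore becomes constant within $2\ell+2$ steps.

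Let $d=3$, and assume by symmetry that $u_0\ge u_1$.

*Step 1: a comparison cubic.* Let $Q$ be the cubic with $Q'''=\omega$ that interpolates $u$ at $-1,0,1$. Since $\nabla^3(Q-u)\ge0$, within the given range

$$Q(j)\ge u_j\ge-1\quad(j\ge-1),\qquad Q(j)\le u_j\le1\quad(j\le1). \tag{S6}$$

As $Q(1)\le Q(0)$, the cubic has a local maximum at some $x_-<1$ and a local minimum at some $x_+>0$. On any $[a,b]\subset[x_-,x_+]$ it drops by at least $\omega(b-a)^3/12$. So (S6) gives $x_+-x_-\le\tau\ell+2$.

Put $\kappa=Q''(x_+)$. Then $x_+-x_-=2\kappa/\omega$ and $Q(x_-)-Q(x_+)=2\kappa^3/(3\omega^2)$. Let $\eta>0$ be a small constant, fixed in the next step.

*Step 2: the case $\kappa\ell^2\le\eta$.* Here $|\nabla u_1|\le C\eta^2/\ell$ and $|\nabla^2u_1|\le C\eta/\ell^2$. This step uses only these two bounds and (S6). We may therefore change the sign of $u$, and redefine $Q$, so that $u_1\le0$.

Follow $Q$ until $\nabla Q$ and $\nabla^2Q$ are both nonnegative. This takes at most $C\eta\ell$ steps, with values in $[-1,C\eta^3]$. Then continue with third differences zero, and multiply by a smooth cutoff of length $\Lambda\ell$. The result lies in $[-1,C\eta\Lambda^2]$, and its third differences on this last stretch are at most $C(1+\eta\Lambda^2)(\Lambda\ell)^{-3}$. Choosing $\Lambda$ large and then $\eta$ small finishes this case.

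*Step 3: slack from the grid.* Now suppose $\kappa\ell^2>\eta$, so that $\kappa\asymp\ell^{-2}$. By (S6), $Q(x_-)\le1+O(\ell^{-2})$. Let $j_0$ be the integer with $j_0-x_+\in(-\frac14,\frac34]$. The inequality $Q(1)\le Q(0)$ forces $x_+>\frac14$, so $j_0\ge1$. Also $|Q(j)|\le1$ for $1\le j\le j_0$.

Follow $Q$ up to $j_0$, and afterwards follow

$$P(x)=Q(x)-\tfrac\omega3(x-j_0)(x-j_0+1)(x-j_0+2).$$

The two cubics agree at three consecutive integers and $P'''=-\omega$, so the bound on third differences holds. Moreover,

$$P(j_0+1)-P(j_0)\ge\kappa/4-O(\omega)>0.$$

Hence $P\ge-1$ at the integers from $j_0$ up to its local maximum. Its local minimum lies within $O(1)$ of $j_0$ and has value $Q(j_0)+O(\ell^{-2})$.

For any cubic, $(P'')^2-2P'P'''$ is constant. The absolute second derivative $\kappa_1$ of $P$ at its extrema therefore satisfies

$$\kappa_1^2=\kappa^2-4\omega\{Q''(j_0)-Q'(j_0)\}+O(\omega^2)\le\kappa^2-\omega\kappa+O(\omega^2).$$

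Thus the rise of $P$ is smaller than the drop of $Q$ by at least $c/\ell$. So $P$ rises from a value at least $-1-O(\ell^{-2})$ to a value at most $1-c/\ell$.

*Step 4: amplifying the slack.* Measure time in units of $\ell$. We continue $P$ as a $C^2$ function with values in $[-1,1]$ and third derivative $\pm1$, and then sample it.

An *arc of curvature $k$* is the part of a cubic with third derivative $\pm1$ between its two extrema, where the second derivative is $\pm k$. It lasts for time $2k$ and has height $2k^3/3$. Its *clearance* is the distance from its final value to the bound $\pm1$ toward which it moves.

Consider a descending arc $q+kx^2/2+x^3/6$, $-2k\le x\le0$, and let $0\le k'\le k$. Put $b=\sqrt{(k^2+k'^2)/2}$ and reverse the third derivative at $x=b-k$. This subtracts $(x-b+k)_+^3/3$. The new function decreases to a critical point at

$$x'=2b-k-k'\in[0,k-k'],$$

where its second derivative is $k'$. Since $x'-b+k=b-k'\le k-k'$, its value there lies in $[q-(k-k')^3/3,\,q]$. An ascending arc of curvature $k'$ follows. It ends at least $\frac23(k^3-k'^3)$ below the starting value of the previous arc. Ascending arcs are treated symmetrically.

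Start from the arc of $P$, which has curvature $k_0=\kappa_1\ell^2\le k_*+1/\ell$, and apply this move with $k_{r+1}=(1-\varepsilon_r)k_r$. Move $r$ respects the bounds if $(\varepsilon_rk_r)^3/3$ is at most the current clearance. It leaves clearance at least $\frac23k_r^3\varepsilon_r$, less $O(\ell^{-2})$ when $r=0$. By Step 3 we may take

$$\varepsilon_0=c\ell^{-1/3},\qquad\varepsilon_1=\varepsilon_0^{1/3},\qquad\varepsilon_{r+1}=\min\{1,(2\varepsilon_r)^{1/3}\}\quad(r\ge1).$$

Until $\varepsilon_r=1$, each further move divides $\log(\sqrt2/\varepsilon_r)$ by three. After $\log_3\log\ell+O(1)$ moves the curvature is zero and the function is at rest. Each arc lasts at most $\tau+2/\ell$, and the delays $x'$ add up to at most $k_0$. A final cutoff completes the proof. □

## S1.4 Lemma 4

We use two discrete Taylor formulas. For a sequence $g$, an index $T$, $c_k=\nabla^kg_{T+1}$ and an integer $x\ge1$,

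$$g_{T+1+x}=\sum_{k<d}\binom{x+k-1}{k}c_k+\sum_{y=1}^x\binom{x-y+d-1}{d-1}\nabla^dg_{T+1+y}, \tag{S7}$$

$$g_{T+1-x}=\sum_{k<d}(-1)^k\binom xkc_k+(-1)^d\mathcal R(x),\qquad \mathcal R(x)=\sum_{y=0}^{x-d}\binom{x-1-y}{d-1}\nabla^dg_{T+1-y}. \tag{S8}$$

**Lemma 4.** *Let $d\ge3$, and assume (A4) and the conclusion of Lemma 1. Then $u_{1-d},\dots,u_0$ alternate between $1$ and $-1$.*

*Suppose that $\beta$ has $d$ consecutive zeros among $1,\dots,M$, and let the first such run be $T+1,\dots,T+d$. Then $T\ge1$ and $\beta_j=0$ for all $j>T$. Change all signs if necessary so that $\beta_T>0$. Let $T'\ge-1$ be the last index before $T$ with $u_{T'}=-1$. Then $g=1-u$ satisfies $0\le g\le2$, $g_T=0$, $g_{T'}=2$ and $\nabla^dg=f$, with*

$$f_j\ge(1-\theta)\omega\quad(\max(T',0)<j\le T),\qquad|f_j|\le(1+\theta)\omega\quad(j>T).$$

*Proof.* The alternation follows from $\|D^de\|_\infty\le2^{d+1}\lambda$.

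No stencil meets both sides of a run of $d$ zeros. Taking $\varphi=\beta\mathbf 1_{\{j>T\}}$ in (S2) therefore gives $\sum_{i>T}|\gamma_i|+\sum_{j>T}f_j\beta_j=0$. By (S3), $\beta_j=0$ for $j>T$, and the bound on $|f_j|$ follows. Beyond the grid, $f=0$.

If $T=0$, the alternation gives $|u_1|\ge2^d-1-|f_1|>1$, which is impossible. Next, $\gamma_T=\beta_T$, so $u_T=1$. For $j>T'$ all of $\gamma_j,\dots,\gamma_T$ are nonnegative. Hence $\beta_j=\sum_{i=j}^T\binom{i-j+d-1}{d-1}\gamma_i>0$ for $T'<j\le T$, and (S3) applies. □

## S1.5 Proof of Theorem 1

*Upper bounds.* By Lemmas 1 and 2, $\mu_j=0$ at pixels farther than $C\ell$ from $S$ and from the ends. At those pixels $|\nabla^du_j|\le\omega$.

Consider a maximal null interval containing a pixel farther than $N_d+C'\ell$ from $S$, with $C'$ large. From each side of the interval that borders $S$, move inward a distance $(C+11)\ell$ and apply Lemma 3, reflected if necessary. Set $u=0$ on the rest of the interval. On the modified part, put $\mu=0$ and $\zeta=-\nabla^du/\omega$.

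The new triple satisfies (S1). Deleting $\mu_j$ at a null pixel cannot lower the dual objective, because $|\xi_j|<\lambda$. So the new triple is optimal. It has $\zeta_j=0$ at all pixels of the interval farther than $N_d+C'\ell$ from $S$, and hence every solution vanishes there.

*Lower bounds.* Take $\xi=0$ and a large step followed by $M$ null pixels. It suffices to show that $\beta$ cannot vanish on the last $d$ pixels.

Let $d\le2$ and $M=\lceil\ell\rceil-1$. If $\beta$ vanished there, its last nonzero pixel $T\ge0$ would have $|u_T|=1$. But $u_i=0$ for $i>M-d$ and $|\nabla^du_j|\le\omega$ for $j>T$. Thus $|u_T|\le\omega\binom{M-T}d<1$, a contradiction.

Let $d=3$, suppose that $\beta$ vanishes on the last three pixels, and apply Lemma 4 with $\theta=0$. Put $h=T+1-T'\ge2$ and use (S8) with $x=h$. Since $c_0=c_1=g_{T+1}\ge0$,

$$\binom h2c_2\ge2+\omega\binom{h-1}3-\omega\binom{h-1}2.$$

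By the inequality of arithmetic and geometric means,

$$c_2\ge4h^{-2}+\omega h/3-3\omega\ge k_*\ell^{-2}-3\omega.$$

Let $U(x)=\sum_iu_iB(T+\ell x-i)$, where $B$ is the centered cardinal cubic B-spline. For $x\ge0$ we have $|U|\le1$ and $|U'''|\le1$. Also $U(x)=0$ once $T+\ell x\ge M$. With $k=c_2\ell^2\ge k_*-3/\ell$, the relations $u_T=1\ge u_{T\pm1}$ give

$$U(0)=1-\frac k{6\ell^2},\qquad|U'(0)|\le\frac k{2\ell},\qquad U''(0)=-k.$$

From $-1\le U(\tau)\le1+k\tau/(2\ell)-k\tau^2/2+\tau^3/6$ we get $k\le k_*+O(1/\ell)$.

Let $\varepsilon_r$ be the maximum-norm distance from $(U,U',U'')(r\tau)$ to $(-1)^r(1,0,-k_*)$. We have shown that $\varepsilon_0\le C/\ell$. We claim that

$$\varepsilon_r\le1\quad\Longrightarrow\quad\varepsilon_{r+1}\le C\varepsilon_r^{1/3}. \tag{S9}$$

By translation and a change of sign, take $r=0$. Write $U=Q-Y$, where $Q$ is the cubic with $Q'''=1$ and the same initial data as $U$. Then $0\le Y'''\le2$, and $Y,Y',Y''$ vanish at zero. Direct calculation gives

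$$(Q,Q',Q'')(\tau)=(-1,0,k_*)+O(\varepsilon_0).$$

As $U(\tau)\ge-1$, it follows that $0\le Y(\tau)\le C\varepsilon_0$. With $b=Y''(\tau)\in[0,2\tau]$,

$$Y(\tau)\ge\int_0^{b/2}x(b-2x)\,dx=\frac{b^3}{24},\qquad0\le Y'(\tau)\le\tau b.$$

This proves (S9).

By induction, $\varepsilon_r\le C^{3/2}(C/\ell)^{3^{-r}}<1$ for $r\le\log_3\log\ell-C'$. For these $r$ we have $U(r\tau)\ne0$, and so $M>r\tau\ell$. Choosing $M=\lfloor\tau\ell(\log_3\log\ell-C'-1)\rfloor$ gives a contradiction. □

## S1.6 Lemma 5

Let $x_1,x_2,\dots$ have its last nonzero entry at $T$. In each maximal run of zeros before $T$, assign arbitrary signs to at most $r$ entries and delete the other zeros. Let $V_r(x)$ be the largest number of sign changes in $x_1,\dots,x_T$ obtainable in this way.

**Lemma 5.** *For $r\ge1$, $V_{r-1}(Dx)\ge V_r(x)$.*

*Proof.* Divide the nonzero entries of $x$ into maximal blocks of consecutive entries with one sign. At the last position of a block, $Dx$ has the sign of the block. At the position just before the block, it has the opposite sign. So each block that does not start at position one contributes at least one sign change to $Dx$.

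A gap of $\nu\ge1$ zeros between two blocks contributes to $V_r(x)$ the largest integer at most $\min(\nu,r)+1$ with the parity dictated by the neighboring signs. In $Dx$ the gap has $\nu-1$ zeros and the parity is reversed, so it contributes exactly one less to $V_{r-1}(Dx)$. The loss is also one for two adjacent blocks and for an initial run of zeros. Each loss is made up by the block that follows. □

## S1.7 Proof of Theorem 2

*Part 1.* Suppose that the claim fails, and use the notation of Lemma 4. Define $\tilde g=g$ up to $T$ and $\tilde g_{T+1}=g_{T+1}+\max(-f_{T+1},0)$. Then $\nabla^d\tilde g_{T+1}=\max(f_{T+1},0)$. Put $c_k=\nabla^k\tilde g_{T+1}$ and $h=T+1-T'$.

*Step 1: a tight sign count.* Let $K=V_d(\beta_1,\beta_2,\dots)$. All runs of zeros before $T$ are shorter than $d$, and $f$ has the sign of $\beta$ wherever $\beta\ne0$. Hence $\nabla^d\tilde g$ has at most $K$ sign changes on $1,\dots,T+1$.

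By Lemma 5, $\gamma_1,\dots,\gamma_T$ has at least $K$ sign changes. Together with the alternation of $u_{1-d},\dots,u_0$, this gives $K+d$ indices in $[1-d,T]$ at which $u$ alternates between $\pm1$. The last two may be taken to be $T'$ and $T$.

Let $z$ be the last minimizer of $\nabla g$ on $(T',T]$. Since $\nabla g_{T'}\ge0$ and $\nabla\tilde g_{T+1}\ge0$,

$$\nabla g_z\le-2/h,\qquad\nabla^2g_z\le0,\qquad\nabla^2\tilde g_{z+1}>0.$$

Call a subsequence *alternating* if its entries have strictly alternating signs. If $x$ has an alternating subsequence of length $q$, then $\nabla x$ has one of length $q-1$ that starts later, ends no later, and ends with the same sign.

Now $\nabla g$ has an alternating subsequence of length $K+d-1$ ending with the negative entry at $z$. Differencing and appending the entry at $z+1$ gives one of length $K+d-1$ for $\nabla^2\tilde g$, ending with a positive entry. For $2\le k\le d$, it follows that $\nabla^k\tilde g$ has an alternating subsequence of length $K+d+1-k$ in $[1-d+k,z+1]$ that ends with a positive entry.

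A negative entry of $\nabla^k\tilde g$ in $[z+1,T+1]$ would lengthen this subsequence. Further differencing would then give $K+1$ sign changes of $\nabla^d\tilde g$, which is impossible. Therefore

$$\nabla^k\tilde g\ge0\quad\text{on }[z+1,T+1],\qquad2\le k\le d.$$

In particular, $c_k\ge0$ for $2\le k\le d$. Also $0\le c_0=c_1\le c_2$, because $g_T=0$ and $\nabla g_T\le0$. Since $d\ge4$, both $\nabla^2\tilde g$ and $\nabla^3\tilde g$ are nondecreasing on $[z+1,T+1]$. Summing them over this interval gives

$$2/h\le hc_2,\qquad c_2\le hc_3. \tag{S10}$$

*Step 2: the dual variable overshoots.* By (S7) and Lemma 4, for every integer $x\ge1$,

$$2\ge g_{T+1+x}\ge\sum_{k<d}\binom{x+k-1}kc_k-(1+\theta)\omega\binom{x+d}d. \tag{S11}$$

Here the modification at $T+1$ enters as an extra term $y=0$ in the last sum of (S7).

Taking $x=\lceil\ell\rceil$ gives $c_k\le C\ell^{-k}$ for $k<d$, so $h\ge c\ell$ by (S10). In the other direction, the $d$th backward difference of $g$ at $T$ with step $t=\lfloor(h-1)/d\rfloor$ is at least $t^d\omega/2$ and at most $2^d$. Hence $h\asymp\ell$.

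Put $b_k=c_kh^k/k!$ and $A=\omega h^d/d!$. These quantities are $O(1)$ for $k<d$, and $b_0,b_1=O(1/\ell)$. Let $B_e$ and $B_o$ be the sums of $b_k$ over even and odd $k\in[2,d-1]$. By (S10), $B_o\ge b_3\ge1/3$.

Write $\mathcal R=\mathcal R(h)$ for the remainder in (S8) applied to $\tilde g$. Lemma 4, (S8) and (S11) with $x=h$ give, up to errors $O(1/\ell)$,

$$\mathcal R\ge(1-\theta)A,\qquad B_e-B_o+(-1)^d\mathcal R=2,\qquad B_e+B_o\le2+(1+\theta)A. \tag{S12}$$

If $d$ is odd, then up to such errors

$$B_e+B_o=2+2B_o+\mathcal R\ge2+\tfrac23+(1-\theta)A.$$

If $d$ is even, we also use $g_{T'-1}\le g_{T'}$. All terms of $\mathcal R(h+1)$ are nonnegative, and $\binom a{d-2}\ge\frac{d-1}h\binom a{d-1}$ for $0\le a<h$. Hence $h\{\mathcal R(h+1)-\mathcal R(h)\}\ge(d-1)\mathcal R$. Subtracting (S8) at $x=h$ from (S8) at $x=h+1$ gives

$$(d-1)\mathcal R\le-\sum_{k<d}(-1)^kkb_k+O(1/\ell)\le(d-1)B_o-2B_e+O(1/\ell).$$

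Up to $O(1/\ell)$, this shows that $B_o\ge\mathcal R+2B_e/(d-1)$. Then (S12) gives $B_e\ge2$, and so

$$B_e+B_o\ge2+\tfrac4{d-1}+(1-\theta)A.$$

The bound on $A$ is uniform in $\theta\le1/2$. In both cases we therefore contradict the last inequality of (S12) when $\theta$ is small and $\ell$ is large.

For sparse trend filtering, (S2) holds with $f=\omega\zeta+(e-\xi)/\lambda$. If $\|\xi\|_\infty\le\theta\omega\lambda$, then $\|e\|_\infty\le(2^d+2)\lambda$. The first inequality in (S3) holds, and the bound on $|f_j|$ holds wherever $\beta_j=0$. Part 1 used nothing else, which proves the remark.

*Part 2.* Taking $\varphi=\beta\mathbf 1_{\{j\ge1\}}$ in (S2) gives $\sum_{i\ge1}|\gamma_i|\le C\lambda$.

Recall that a divided difference of $x$ on $d+1$ integers is a weighted mean of the numbers $(-1)^d(D^dx)_i/d!$ over all stencils in their span, with strictly positive weights. This follows by inserting the missing integers one at a time.

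Cut $1,\dots,M$ into windows of length $\nu=\lfloor\min(\ell/2,M^{1/(d+2)})\rfloor$, the last possibly shorter. Call a window *crowded* if it contains at least $(d+1)^2$ zeros of $\beta$.

In a crowded window, form $d+1$ successive groups of $d+1$ zeros. By part 1, $\gamma$ cannot vanish on all stencils in the span of a group. Since its weighted mean there is zero, it takes both signs. So $u$ alternates between $\pm1$ at $d+1$ points of the window. Its divided difference on these points is at least $\nu^{-d}$ in absolute value. Thus $|f_j|\ge\nu^{-d}>2\omega$ somewhere in the window, and there $|\beta_j|\ge\lambda/4$ by (S3).

The divided difference of $\beta$ on this pixel and $d$ zeros now shows that the window contains a stencil with $|\gamma_i|\ge\lambda\nu^{-d}/4$. Hence at most $C\nu^d$ windows are crowded. The total number of zeros is at most $C(M/\nu+\nu^{d+1})$, as claimed. □

## S1.8 Proof of Theorem 3

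*Parts 1 and 2.* Place a pixel with $\beta\ne0$ at the origin, and suppose that all pixels within distance $r+2$ are null. For $d=2$, suppose also that this box lies in the grid and that $\beta$ has one sign on it, say $\beta\ge0$. For $0<a\le1$, put

$$\vartheta=\exp(-ar),\qquad\chi(k,l)=\big(\exp\{-a(|k|+|l|)\}-\vartheta\big)_+,\qquad\varphi=\chi\operatorname{sign}\beta.$$

For $d=1$, we have $u_i(D\operatorname{sign}\beta)_i\ge0$ on every edge. So $-u_i(D\varphi)_i$ is at most $a(\chi+\vartheta)\mathbf 1_{\{\beta\ne0\}}$, evaluated at the endpoint with larger $\chi$.

For $d=2$, along each line $-\langle u,D^2\varphi\rangle=\langle1-u,D^2\varphi\rangle$. A stencil whose center has $\beta=0$ contributes nothing, since either $u=1$ or $\varphi$ vanishes on it. If its center has $\beta>0$, then $D^2\varphi\le D^2\chi\le2a^2\chi+4\vartheta$, with $\chi$ evaluated at the center.

The same bounds hold for $v$. In both cases, (S2) and (S3) yield

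$$\omega\sum_{\beta\ne0}\chi\le Ca^d\sum_{\beta\ne0}\chi+C\vartheta r^2.$$

With $a=c/\ell$, this gives $\omega(1-\vartheta)\le C\vartheta r^2$. That is false for $r=\lceil C'\ell\log\ell\rceil$ with $C'$ large.

*Part 3.* Let $\sigma_j=1,1,-1,-1$ for $j\equiv0,1,2,3\pmod4$. Put $q=2+\sqrt3$ and

$$b(k,l)=a\,q^{\,l-k}\sigma_{k+l},$$

with $a>0$ so small that $|b|\le\lambda/2$ on the grid.

Along a line, $|b|$ is geometric with ratio $x=1/q$ in the first index and $x=q$ in the second. The third difference based at $(k,l)$ equals $b(k,l)$ times

$$(1+x)(1-4x+x^2)\quad(k+l\text{ even}),\qquad(1-x)(1+4x+x^2)\quad(k+l\text{ odd}).$$

The first factor vanishes for both ratios. So both third differences vanish when $j=k+l$ is even. When $j$ is odd, $D_t^3b$ has sign $\sigma_j$ and $D_s^3b$ has sign $-\sigma_j$. Define

$$u=v=\omega\sigma_j/4\quad(j\text{ even}),\qquad u=-v=\sigma_j\quad(j\text{ odd}).$$

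The sum $W_j=u+v$ satisfies $W_{j-2}=-W_j$. Therefore, on $\mathbb Z^2$,

$$\nabla_t^3u+\nabla_s^3v=\nabla^3W_j=-2(W_j+W_{j-1})=-\omega\sigma_j.$$

Now keep only the stencils contained in the grid, take $\zeta=\sigma_{k+l}$, and define $\mu$ by (S1). Then $\mu=0$ on the interior $\{4,\dots,m-3\}^2$. Put $\beta^*=0$ on the interior and $\beta^*=b-\lambda\operatorname{sign}\mu$ on the remaining frame. For $\xi=0$ all optimality conditions hold, so $b$ solves (1).

It remains to show that every solution agrees with $b$ on the interior. At a frame pixel outside the four $3\times3$ corners, $\mu$ is a sum of discarded terms. It has one of the forms

$$\pm\alpha,\qquad\pm3\alpha\pm\alpha',\qquad\pm2\alpha\pm3\alpha',\qquad\text{where }\{\alpha,\alpha'\}=\{1,\omega/4\}.$$

None of these vanishes for $0<\omega\le1$. So every solution agrees with $b$ at these pixels.

Let $\psi$ be the difference between a solution and $b$, restricted to the interior and extended by zero to $\mathbb Z^2$. Since $|u|,|v|<1$ when $k+l$ is even, $D_t^3\psi=D_s^3\psi=0$ at all such points. Let $\Psi_0$ and $\Psi_1$ be the parts of even and odd total degree of $\sum\psi(k,l)x^{-k}y^{-l}$. Then

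$$(1+3x^2)\Psi_0=(3x+x^3)\Psi_1,\qquad(1+3y^2)\Psi_0=(3y+y^3)\Psi_1.$$

The determinant of this system is a nonzero polynomial, so $\psi=0$.

*Part 4.* Let $\xi=0$, and let $\beta^*$ depend only on the first index, with a profile satisfying (A4). The planar objective is at least the sum of the one-dimensional objectives of the lines in that direction. Repeating a single one-dimensional solution on all these lines attains the minimum of that sum. Hence every such line of every planar solution solves the one-dimensional problem, and Theorem 2 applies. □
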